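# Lag Trees: Randomized Purely-Functional Ordered Maps with Constant Allocation per Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Purely-functional search trees such as the PaC-trees of Dhulipala, Blelloch, Gu and Sun copy a root-to-leaf path on an update. A snapshot of a map with $n$ keys therefore costs $\Omega(\log n)$ new words. Widening the nodes shortens searches but raises this cost.

This paper shows that the copy can be avoided without mutating any stored data. We present *lag trees*, randomized purely-functional maps that support insertion, deletion, lookup, predecessor, successor and range reporting on comparable keys. For any $2\le u\le n$, an update allocates $O(u)$ words in the worst case and takes $O(u\log^2 n)$ expected work. A search visits $O(\log n/\log u)$ records in expectation. In particular, a constant number of words per snapshot suffices for logarithmic search. A variant has $O(1)$ expected allocation and $O(\log n)$ expected work per update. The bounds are sequential, on a word RAM with private scratch memory, for operations chosen independently of the random bits.

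The tradeoff between allocation and visits is optimal. We prove a matching lower bound for every always-correct structure on integer keys of $w\ge 2\log n$ bits. It extends to amortized allocation when $u\ge w^{\Omega(1)}$.

## 1 Introduction

An update to a functional collection returns a new version and leaves the old one intact. Applications can then keep snapshots and read them while updates continue. Two costs matter in this setting. The memory that an update allocates is the price of keeping one more snapshot. The number of records that a search visits is the number of dependent pointers it must follow.

The PaC-trees of Dhulipala, Blelloch, Gu and Sun [7] make a single version small by storing the leaves as compressed blocks of about $B$ entries. Like the P-trees [21] and C-trees [8] before them, they use path copying, and an insertion allocates $O(B+\log(n/B))$ words. Dhulipala et al. keep the internal nodes binary because wide nodes are expensive to copy. They propose higher fan-out as future work, to trade update cost for query latency. They also obtain cheaper updates from unsorted leaves, but only for trees that are modified in place.

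We ask how far these costs can be improved while remaining purely functional. Path copying suggests a floor of $\log n$ words per update, since every ancestor of a changed leaf must be replaced. We show that there is no such floor. Our data structure, the **lag tree**, allocates a constant number of words per update and still searches in logarithmic expected time. With a budget of $u$ words, it achieves the best possible search cost. Table 1 lists the bounds.

| Structure | Words allocated per update | Records visited per search | Update work |
|---|---|---|---|
| P-tree [21] | $O(\log n)$ | $O(\log n)$ | $O(\log n)$ |
| PaC-tree [7] | $O(B+\log(n/B))$ | $O(\log(n/B))$ | $O(B+\log n)$ |
| B-tree, fan-out $f$ | $O(f\log_f n)$ | $O(\log_f n)$ | $O(f\log_f n)$ |
| **Lag tree** (Theorem 6.1) | $O(u)$ | $O(\log_u n)$ † | $O(u\log^2 n)$ † |
| **Lag tree** (Theorem 6.5) | $O(1)$ † | $O(\log n)$ † | $O(\log n)$ † |
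| Lower bound (Theorem 7.1) | $u$ | $\Omega(\log_u n)$ † | any |
| Lower bound (Theorem 7.2) | $u$ amortized † | $\Omega(\log n/\log(uw))$ † | any |

**Table 1.** Costs of purely-functional ordered maps. Entries marked † are expected. The lower bounds are for integer keys and word size $w\ge 2\log n$.

Raising the fan-out is thus asymptotically optimal when $u\ge\log^{1+\varepsilon}n$. At the budget $u=\Theta(\log n)$ of a binary tree, it loses a factor of $\log\log n$. Lag trees close this gap and extend the tradeoff down to constant $u$.

A lag tree keeps its entries in short unsorted lists, which are cheap to change. The search tree above them is repaired only once every $\Theta(\log_u n)$ updates, at a randomly chosen place, so it lags behind the leaves. It refers to leaves by name, and an indexed log translates names to current contents. Such an index would normally be rebuilt in large pieces from time to time. We give every name its own random shift of the rebuilding schedule, which cuts the index into small pieces that are created at a steady rate.

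Our contributions are the following.

- A purely-functional ordered map with $O(1)$ worst-case allocation per update and $O(\log n)$ expected search work. To our knowledge, it is the first to have both for online updates to arbitrary versions.
- The tight tradeoff $\Theta(\log_u n)$ between worst-case allocation and expected visits, and a lower bound for amortized allocation.
- Set operations whose allocation is linear in the smaller input, and compressed integer sets with constant allocation per update.

Lag trees do not replace the whole PaC-tree interface. We give no bounds for rank, split, join, augmentation or span. Our compressed sets match difference encoding only up to a constant factor.

## 2 Related Work

Sarnak and Tarjan [20] and Driscoll et al. [10] obtain persistent search trees with constant space per update by mutating shared nodes. Brodal, Rysgaard, Schou and Svenning [4] achieve linear total space in the functional model, but for *offline partial* persistence, where a single sequence of updates is given in advance. Pippenger [19] studies the time overhead of purity, which is a different cost from the one considered here.

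The closest work in technique is on external-memory hashing. Iacono and Pătraşcu [14] keep the keys in a log and index them by short fingerprints. Conway, Farach-Colton and Shilane [6] build a tree of routing filters over the log, with independent checks at different levels so that false positives die out. Our index uses this idea. Those structures are mutable, amortized and unordered, and their update bounds contain a doubly logarithmic term. They charge for reads as well as writes, so our results do not improve their I/O bounds.

Wang, Lu and Chen [23] show that amortized write cost times read cost is $\Omega(\log^3 n)$ for predecessor search in a stack of self-contained sorted runs. Lag trees lie outside that model.

We borrow several other tools. Our tables are Bloom filters [3] with one hash function, and our selectors work like the bit vectors in Chazelle's compressed range trees [5]. Each name sees a shifted Fenwick decomposition [11] of the log, and the order in which index nodes are built resembles the eviction order of Gentry et al. [13]. Bucketing to reduce tree updates goes back to Levcopoulos and Overmars [15]. Our scheduling of splits and merges is in the style of Andersson and Thorup [1].

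The new ingredients are the per-name shifts and the randomly repaired search tree. The lower bounds use standard methods: counting, and the chronogram technique of Fredman and Saks [12], which was applied to buffered membership in [14, 22].

## 3 Preliminaries

**Functional data structures.** A *record* is a nonempty array of words that never changes after it is created. A word holds a $w$-bit integer, a key, a value, or a pointer to an earlier record. We assume that $w\ge\log n$ and that at most $2^w$ records are created. Pointers can be copied and followed. Our algorithms only copy and compare keys. A *version* is a pointer to a record, and its *size* is the number of words reachable from it.

**Costs.** The *allocation* of an update is the total size of the records it creates. The *visits* of a query are the distinct records it reads. An operation may use private scratch memory, for example to assemble a record. This memory is discarded on return and does not count as allocation.

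*Work* is measured on a word RAM. Arithmetic, comparing keys, drawing a uniform integer, and counting or selecting the set bits of a word take constant time. Logarithms are base 2 by default, and are read as at least 1 in asymptotic bounds.

**Operations.** The updates are `insert`, which overwrites any existing value, and `delete`. The searches are `find`, `next` and `previous`, and they accept any key. The query `report` lists the entries of a key interval in no particular order.

**Randomness.** Answers are always correct. Expected bounds hold for each individual operation, provided that the operations are chosen independently of the random bits. A client that sees only the answers meets this condition. Updates may be applied to any version. Since a version depends only on the chain of updates leading to it, it suffices to analyze one such chain.

**Standard facts.** We use three.

- **(F1)** For $M$ a power of two, there is a random hash function from integers of $O(w)$ bits to $M$ slots under which two distinct inputs collide with probability at most $2/M$. It takes $O(1)$ words and $O(1)$ work [9].
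- **(F2)** If $X$ is a sum of independent 0/1 variables and $K\ge 6\,\mathbb E X$, then $\Pr[X\ge K]\le 2^{-K}$ [17, Theorem 4.4].
- **(F3)** An $(f,2f)$-tree on $n$ keys can be searched with $O(\log_f n)$ visits and $O(\log n)$ work. Insertion, deletion, splitting and concatenation take $O(f\log_f n)$ work [16]. With path copying, they create $O(\log_f n)$ records of $O(f)$ words.

## 4 Lag Trees

A lag tree has three parts: *leaves* that hold the entries, a *guide* that leads to the leaves, and a *store* that maps addresses to one-word values. The store supports `read` and `write`, where `write` returns a new version of the store.

We first fix a capacity $N\ge2$ that bounds the number of writes. Section 5 removes this restriction. For a fan-out $2\le f\le w$, put
$$L=\lceil\log_f N\rceil,\qquad K=6\lceil\log N\rceil .$$

### 4.1 Leaves and the Guide

A *block* is an unsorted linked list of entries, with a bit mask that says which entries are live. To update a key, we scan the list and clear the bit of any live entry with that key. For an insertion we also push a new entry. Our blocks have length $O(L)$, so a mask fits in $O(1)$ words. Updating a block therefore takes $O(L)$ work and allocates $O(1)$ words.

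A *leaf* has a fixed half-open key interval and its own address in the store. Its *size* is its number of live entries. While the leaf is *current*, its address maps to a descriptor of $O(1)$ words. The descriptor holds the interval, the blocks, the addresses of the two neighboring leaves, and the rebuilding state described in Section 5. When the leaf is replaced, its address is remapped to a *forwarding record*. This gives the addresses and intervals of the one or two new leaves that overlap it.

**Definition 4.1 (Lag tree).** A lag tree satisfies the following invariants.

- **(Partition)** The intervals of the current leaves partition the key space. Each current leaf has one or two blocks, whose live entries are exactly the entries of the map in its interval.
- **(Waiting)** Each current leaf is *active* or *waiting*. A waiting leaf has one block and an active right neighbor.
- **(Size)** Every block has length at most $11L$. Every current leaf except the rightmost has size at least $L$.
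- **(Guide)** The guide is an $(f,2f)$-tree that stores a partition of the key space into intervals. Each part is labeled with the address of a leaf, current or replaced, whose interval contains the part.

The empty map has one active leaf and a guide with one part.

### 4.2 The Store

An *address* $a$ consists of a unique serial number and an *offset* $\rho(a)$. The offset is drawn uniformly and independently from $\{0,\dots,f^L-1\}$ when the address is created.

All writes are kept in the *log*, a linked list of (address, value) cells with the newest first. *Round* $r\ge1$ consists of writes $(r-1)L+1,\dots,rL$, and rounds $r\le0$ are empty. For $0\le j\le L$, the *window* $(j,r)$ consists of the $f^j$ rounds that end with round $r$. Define
$$S(j,r)=\{a:\ a\text{ is written in window }(j,r)\text{ and }\rho(a)\equiv r \pmod{f^j}\}.$$
A window at level $j$ is $f^j$ times longer than a round, but is responsible for only an $f^{-j}$ fraction of the addresses. So all these sets have expected size at most $L$.

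Given $j\ge1$ and $r$, write $r_i=r-if^{j-1}$ for $0\le i<f$. The *child windows* $(j-1,r_i)$ partition window $(j,r)$, from newest to oldest. Since $r_i\equiv r\pmod{f^{j-1}}$,
$$S(j,r)=\Big\{a\in\bigcup_{i<f}S(j-1,r_i):\ \rho(a)\equiv r\pmod{f^j}\Big\}.\tag{1}$$

We list each set as follows. Let $A(0,r)$ be the addresses of round $r$ in log order, with repetitions. For $j\ge1$, obtain $A(j,r)$ by concatenating the lists $A(j-1,r_i)$ and keeping the first occurrence of each member of $S(j,r)$. These lists are not stored explicitly.

Let $D(0,r)$ be the newest log cell of round $r$. For $1\le j\le L$, the **filter node** $D(j,r)$ contains:

- pointers `child[i]` to $D(j-1,r_i)$, for $0\le i<f$;
- a fresh hash function $h$ from (F1), applied to serial numbers, whose number of slots $M$ is the least power of two that is at least $4fK$;
- a table $T$ of $M$ masks of $f$ bits, where bit $i$ of $T[s]$ is set exactly when some $a\in S(j-1,r_i)$ has $h(a)=s$;
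- a *selector* of $fK$ bits, where bit $(i,p)$ is set exactly when position $p$ of $A(j-1,r_i)$ is kept in $A(j,r)$.

The **spine node** $U(j,r)$ has a pointer `filter` to $D(j,r)$. If $j<L$, it also has pointers `up[i]` to $U(j+1,r_i)$, for $0\le i<f$. All nodes with $r\le0$ are nil.

A round is *indexed* once its $2L$ nodes exist. A version of the store holds the number of writes, the head of the log, the node $U(1,r)$ of the last indexed round $r$, and a list of the nodes built so far for round $r+1$.

The selectors require $|S(j,r)|\le K$. If a write finds a larger set, the store *fails*. It then sets a flag, builds no more nodes, and answers reads by scanning the whole log.

## 5 Algorithms

**Read.** A read moves back through the log, using only windows that are responsible for its address. Below, $r$ starts as the last indexed round.

```
read(a):
  scan the writes after round r; if a occurs, return its newest value
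  x = U(1,r)
  for j = 1, ..., L:
    if x is nil: return none
    d = (j < L) ? ((r - rho(a)) / f^(j-1)) mod f : f
    v = search(x.filter, j, d, a)
    if v != none or j == L: return v
    x = x.up[d];  r = r - d * f^(j-1)

search(y, j, d, a):
  if j == 0: scan L cells from y; return the newest value of a, or none
  for each set bit i < d of y.T[y.h(a)], in increasing order:
    v = search(y.child[i], j-1, f, a)
    if v != none: return v
  return none
```

For example, let $f=2$, $r=13$ and $\rho(a)=2$. The read considers round 13, then rounds 11–12, then rounds 3–10, and finally rounds 1–2.

**Lemma 5.1.** *The function `read` returns the value last written to $a$.*

*Proof.* This is clear after a failure, so assume there is none. Suppose that $r\equiv\rho(a)\pmod{f^{j-1}}$. The same congruence holds for every $r_i$, so $a\in S(j-1,r_i)$ exactly when $a$ is written in child window $i$. In that case bit $i$ of $T[h(a)]$ is set. By induction on $j$, `search` on $D(j,r)$ returns the newest write to $a$ in the first $d$ child windows, if there is one.

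At the start of iteration $j$, three facts hold: $x=U(j,r)$, $r\equiv\rho(a)\pmod{f^{j-1}}$, and $a$ is not written after round $r$. They hold for $j=1$. An unsuccessful iteration preserves them, because it rules out the $df^{j-1}$ rounds ending at $r$, and $r-df^{j-1}\equiv\rho(a)\pmod{f^j}$. Iteration $L$ searches $f^L\ge N$ rounds, which include the rest of the log. ∎

**Write.** A write pushes a cell onto the log. Each write of round $r+1$ also builds the next two nodes in the sequence
$$D(1,r),\dots,D(L,r),\ U(L,r),\dots,U(1,r).$$
Hence fewer than $2L$ writes follow the last indexed round.

To find the pointers of a new node at level $j$, start at $U(1,r-1)$ and follow `up[f-1]` a total of $j-1$ times. This leads to $U(j,r-f^{j-1})$ and its filter node. Their pointers $0,\dots,f-2$ are pointers $1,\dots,f-1$ of $U(j,r)$ and $D(j,r)$, respectively. If the walk meets nil, all these pointers are nil. The remaining pointers lead to nodes already built for round $r$, or to a cell within $2L$ steps of the head of the log.

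To fill the table and selector of $D(j,r)$, we recover the lists $A(j-1,r_i)$ and apply (1). Entry $p$ of a list is recovered by finding the $p$-th set bit of its selector. That bit names a child and a position in the child's list. We repeat down to level 0 and read the address from the log.

**Locate.** To find the current leaf of a key $x$, search the guide and read the resulting address. While the result is a forwarding record, read the address of the new leaf whose interval contains $x$.

**Queries.** A `find` locates its key and scans that leaf. A `next` or `previous` also scans one neighbor, which suffices by the Size invariant. A `report` locates the left end of its interval and walks right through the neighbor addresses.

**Insert and delete.** An update locates its key and changes that leaf's blocks, pushing any new entry onto the first block. It then *ticks* exactly one leaf: the updated leaf if it is active, and its right neighbor otherwise. Ticks drive the rebuilding of active leaves.

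When an active leaf is created, we mark all its live entries as *uncopied*, using a second mask. If its size is at least $8L$, we divide its interval at the median key and prepare an empty block for each half. Otherwise we prepare one empty block for the whole interval. We call these new blocks, with their intervals, *pieces*.

Every update to the leaf is also applied to the appropriate piece. Every tick copies 13 live marked entries to the pieces and unmarks them, or copies all that remain if there are fewer. The pieces thus always hold exactly the live unmarked entries.

At its $L$-th tick, the leaf is replaced. If it has two pieces, the right one becomes an active leaf. The left or only piece $P$ is handled by the first rule that applies.

1. If the left neighbor is waiting, it and $P$ become one active leaf.
2. If $P$ has size at least $3L$, or its interval is unbounded on the right, it becomes an active leaf.
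3. If the right neighbor is waiting, it and $P$ become one active leaf.
4. Otherwise, $P$ becomes a waiting leaf.

Rules 1 and 3 copy no entries, since the new leaf simply keeps both blocks. New leaves get new addresses. We write their descriptors, the forwarding records, and the changed links of the neighbors. Apart from locating its key, an update makes $O(1)$ reads and at most $c_0$ writes, for an absolute constant $c_0$.

**Lemma 5.2.** *Updates preserve the Partition, Waiting and Size invariants.*

*Proof.* We show by induction that, in addition, every active leaf is created with size at most $13L$, and with size at least $3L$ unless it is rightmost.

Each update to an active leaf ticks it, so the leaf receives at most $L$ updates. Unless it is rightmost, its size stays at least $2L$. Its $L$ ticks can copy $13L$ entries, so its pieces are complete when it is replaced. This gives Partition.

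A piece receives at most $8L$ copied entries and $L$ updates, so its length is at most $9L$. Its final size is at least $2L$ unless it is rightmost. If there are two pieces, each has final size at least $4L-L=3L$. Rules 3 and 4 therefore apply only when there is a single piece.

Rule 4 creates a waiting leaf only if its right neighbor is active and it has no waiting left neighbor. That right neighbor stays until its own $L$-th tick. At that point Rule 1 absorbs the waiting leaf, unless Rule 3 already has. This gives Waiting, and shows that a waiting leaf receives at most $L$ updates. It is created with size in $[2L,3L)$, so its size stays in $[L,4L)$.

A leaf made by Rule 1 or 3 thus has size at most $9L+4L=13L$. Unless it is rightmost, its size is at least $2L+L=3L$. An active leaf made from one piece meets these bounds directly. This completes the induction.

Finally, a finished piece belongs to at most one waiting leaf and then one active leaf. Its length is therefore at most $9L+2L=11L$, which gives Size. ∎

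**Repairing the guide.** To *paint* a leaf is to relabel its whole interval in the guide with its address. This preserves the Guide invariant. It takes $O(1)$ searches, splits, insertions and concatenations. By (F3), it takes $O(fL)$ work and creates $O(L)$ records.

We group the updates into *periods* of length $L$. At the start of each period, we choose one of its positions uniformly at random. The leaf ticked by the update at that position is painted during the next period, even if it has been replaced by then.

The painting is spread over that period. Each update recomputes it in scratch memory and creates the next $O(1)$ of its records, children first. The records created so far are kept in a list. At the end of the period, the new guide takes over.

**Resizing.** We remove the capacity by global rebuilding [18]. A *phase* starts with the map, of size $n_0$, held in a *front* instance. We create an empty *back* instance with $N=c_0(3n_0+7)$ and set a cursor to $-\infty$.

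Each update is applied to the front, and also to the back if its key is at most the cursor. Then, up to three times, we advance the cursor to the next key of the front and insert that entry into the back. When no key lies beyond the cursor, the back becomes the front and a new phase starts. Queries use the front.

Until the phase ends, each update reduces the number of keys beyond the cursor by at least two. So the phase has at most $n_0/2+1$ updates, and the next has at most $3n_0/4+3/2$. The new instance receives at most $4(n_0/2+1)+3n_0/4+3/2\le 3n_0+6$ updates in all, so its capacity suffices. Throughout both phases, $N=\Theta(n+2)$, where $n$ is the current size.

## 6 Theoretical Guarantees

**Theorem 6.1.** *For every $u\ge2$, there is a randomized purely-functional ordered map with the following costs on a version with $n$ keys, in the model of Section 3.*

1. *An update allocates $O(u)$ words in the worst case and takes $O(u\log^2 n)$ expected work.*
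2. *A search makes $O(\log_u n)$ visits and takes $O(\log n)$ work, in expectation. Reporting $k$ entries adds $O(k)$ to both bounds.*
3. *The version has size $O(u(n+1))$.*

We bound three things in turn: the cost of a write, the cost of a read, and the number of reads needed to locate a key. Note that the leaves, their ticks and the sequence of serial numbers written are determined by the updates alone. They do not depend on any random choice.

**Lemma 6.2.** *A write allocates $O(f^2)$ words and takes $O(f^2\log^2N)$ work in the worst case. The store fails with probability at most $N^{-5}$.*

*Proof.* A table has fewer than $8f^2K$ bits, and $K=O(w)$. Hence a table takes $O(f^2)$ words and a selector takes $O(f)$ words. A write creates two nodes and $O(1)$ other words.

Finding the pointers takes $O(L+f)$ work. Recovering one list entry takes $O(f)$ work per level and $O(L)$ work in the log. There are at most $fK$ entries, so recovering them all takes $O(f^2KL)$ work. Removing duplicates by comparing all pairs takes $O(f^2K^2)$ work.

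Window $(j,r)$ contains at most $f^jL$ distinct addresses. Each belongs to $S(j,r)$ independently with probability $f^{-j}$. Since $K\ge6L$, (F2) gives $\Pr[|S(j,r)|>K]\le N^{-6}$. There are at most $N$ filter nodes, and a union bound finishes the proof. ∎

**Lemma 6.3.** *A read of a fixed serial number makes $O(L)$ visits and takes $O(L)$ work, in expectation.*

*Proof.* After a failure, a read costs $O(N)$. By Lemma 6.2, this adds $O(1)$ to the expectation. Now fix offsets for which there is no failure. This fixes all the sets $S(j,r)$, and the hash functions remain independent.

Call an invocation of `search` *essential* if it is made by `read`, or if it is a recursive call on a node whose set contains $a$. A call of the second kind always succeeds, by the proof of Lemma 5.1. These calls therefore follow the windows that contain the newest write to $a$. So there are at most two essential calls per level, and they do not depend on the hash functions.

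Any other call is reached from its nearest essential ancestor by a path of $k\ge1$ child pointers, each leading to a node whose set does not contain $a$. By (F1), the table bit for one such pointer is set with probability at most $2K/M\le1/(2f)$. The $k$ bits belong to distinct nodes, so they are independent. At most $f^k$ paths of length $k$ leave an essential call. The expected number that are followed is at most
$$f^k(2f)^{-k}=2^{-k}.$$

Summing over $k$ and over the essential calls gives $O(L)$ calls in expectation. The expected number of calls at level 0 is at most $1+2\sum_{j\ge1}2^{-j}=3$. A call at level 0 costs $O(L)$. Any other call costs $O(1)$, plus $O(1)$ for each call it makes. The initial scan and the walk along the spine cost $O(L)$. ∎

**Lemma 6.4.** *Locating a fixed key follows $O(1)$ forwarding records in expectation.*

*Proof.* Let $\lambda_0,\lambda_1,\dots,\lambda_m$ be the leaves whose intervals contain the key, from newest to oldest. Thus $\lambda_0$ is current and $\lambda_m$ is the initial leaf. A leaf is ticked only while it is current, and paintings occur in the order of the ticks that chose them. So the guide sends the key to the newest painted $\lambda_i$, or to $\lambda_m$ if none is painted. The search then follows $i$ forwarding records.

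Let $2k<m$. A waiting leaf is always replaced by an active one, so at least $k$ of $\lambda_1,\dots,\lambda_{2k}$ were active. Each of these has been replaced, so together they were ticked by at least $kL$ distinct updates. Fewer than $2L$ of those updates lie in periods whose painting is unfinished.

Suppose that $c_p$ of the remaining updates lie in period $p$. If $i>2k$, then none of them was chosen. The choices in different periods are independent, so
$$\Pr[i>2k]\le\prod_p\Big(1-\frac{c_p}{L}\Big)\le e^{-(k-2)}.$$
Summing over $k$ gives $\mathbb E\,i=O(1)$. ∎

The main theorem follows from these lemmas.

*Proof of Theorem 6.1.* If $u>w^2$, use the tree of (F3) with $f=\lfloor\sqrt u\rfloor$. It allocates $O(fw)=O(u)$ words per update and meets all the bounds. Otherwise, use a lag tree with $f=\max(2,\lfloor\sqrt u\rfloor)$. With resizing, $N=\Theta(n+2)$ and $L=O(\log_u n)$. Each operation makes $O(1)$ operations on the two instances, and these do not depend on the random bits.

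Condition on the positions chosen for painting. The serial numbers read while locating a key are then fixed, and the randomness of the store is independent of these positions. By (F3) and Lemmas 6.3 and 6.4, locating a key makes $O(L)$ expected visits and takes $O(\log n)$ expected work.

Reading and scanning one more leaf costs $O(L)$ in expectation. A search uses at most two leaves. By the Size invariant, reporting $k$ entries uses $O(1+k/L)$ leaves. This proves (2).

An update makes $O(1)$ writes, changes $O(1)$ blocks and descriptors, and creates $O(1)$ guide records. By Lemma 6.2, it allocates $O(f^2)=O(u)$ words whatever the random choices are. Scanning blocks and selecting medians take $O(L)$ work, and painting takes $O(fL)$ work. Adding the reads and writes proves (1).

Each of the two instances has allocated $O(uN)$ words in total, and neither points into an older instance. This proves (3). ∎

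### 6.1 Updates with Logarithmic Work

The extra logarithm in the update work comes from recovering addresses one at a time. It disappears if we accept an expected bound on allocation.

**Theorem 6.5.** *In the model of Section 3, there is a randomized purely-functional ordered map in which each update allocates $O(1)$ words in expectation. Each update or search takes $O(\log n)$ expected work, and each version has size $O(n+1)$.*

*Proof.* Take $f=2$ and give all addresses of an instance the same uniformly random offset $\rho$. The proof of Lemma 5.1 shows that a read consults the table of $D(j,r)$ only if $r\equiv\rho\pmod{2^{j-1}}$. We build tables only for these nodes. We drop the selectors and the failure rule.

In a table at level $j$, replace $K$ by $2^{j-1}L$, which bounds the size of every child's set. The proof of Lemma 6.3 then applies unchanged. The table takes $O(2^jL)$ bits, which is $O(2^j)$ words. We build it with $O(2^jL)$ work by scanning its window in the log.

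The two nodes that a given write builds are fixed in advance. A filter node at level $j$ needs a table with probability $2^{1-j}$. So a write has $O(1)$ expected allocation and $O(L)$ expected work.

For every $\rho$, there are at most $1+N/(2^{j-1}L)$ tables at level $j$. Their total size is $\sum_{j\le L}O(2^j+N/L)=O(N)$ words. The rest of the proof of Theorem 6.1 is unchanged. ∎

## 7 Limits on the Tradeoff between Updates and Queries

In this section the keys are integers in $[0,2^w)$ with $w\ge2\log n$, and $n$ is sufficiently large. The data structure needs to support only `insert` and `find`. It may encode keys in any way, use unlimited work and be randomized, but its answers must always be correct.

We number the records in order of creation and describe a pointer by the number of its target. For some constant $c$, any records with $k$ words in total, together with their numbers and a root pointer, have a prefix-free description of at most $c(k+1)w$ bits. We write $H$ for entropy.

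**Theorem 7.1.** *Suppose that every record has at most $u\ge2$ words, as holds when no operation allocates more than $u$ words. Then some sequence of $n$ insertions is followed by a `find` with $\Omega(\log_u n)$ expected visits.*

*Proof.* Let $d=\lfloor\frac12\log_u n\rfloor-1$. We may assume that $d\ge1$, since otherwise one visit meets the bound. Take $n$ disjoint ranges of $R=\lfloor2^w/n\rfloor$ integers, so that $\log R\ge w/4$. Insert an independent uniform key $X_i$ from each range. Fix all random bits of the data structure.

Let $V$ describe the records at distance less than $d$ from the root. They have at most $u^{d+1}\le\sqrt n$ words, so $H(V)=O(w\sqrt n)$. Any query with at most $d$ visits can be simulated from $V$.

Suppose that `find`$(X_i)$ makes at most $d$ visits. Then $V$ determines $X_i$, as the only key of range $i$ that is found within $d$ visits. Let $Z$ count such indices $i$. It is also determined by $V$, and
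$$n\log R-H(V)\le H(X_1,\dots,X_n\mid V)\le(n-\mathbb EZ)\log R.$$
Hence $\mathbb EZ=O(\sqrt n)$. For a uniform $i$, the query `find`$(X_i)$ makes more than $d$ visits with probability $1-O(n^{-1/2})$. We average over the random bits and then fix the keys and $i$. ∎

A client can repeat an expensive update on the same version, which makes worst-case allocation the natural measure for snapshots. For a single chain of versions, amortization might help. The next theorem limits that help.

**Theorem 7.2.** *Suppose that every sequence of $n$ insertions allocates at most $un$ words in expectation, where $u\ge2$. Then some sequence of at most $n$ insertions is followed by a `find` with $\Omega(\log n/\log(uw))$ expected visits.*

*Proof.* Insert independent uniform keys. Let $G(t)$ be the expected allocation of the first $t$ insertions, and let $\tau\in\{0,\dots,n\}$ minimize $G(\tau)-2u\tau$. Comparing with $t=n$ gives $\tau\ge n/2$. Comparing with $t=\tau-k$ gives $G(\tau)-G(\tau-k)\le2uk$. We stop after $\tau$ insertions and query a uniform key.

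Let $\beta=1+\lceil12cuw\rceil$. For $1\le j\le\lfloor\log_\beta\tau\rfloor$, *epoch* $j$ consists of the insertions $i$ with $\tau-\beta^j<i\le\tau-\beta^{j-1}$. Fix $j$, and let $X$ be the sequence of its $m=(\beta-1)\beta^{j-1}$ keys.

Let $Y$ consist of the earlier keys and all random bits of the data structure. It is independent of $X$ and determines all records older than the epoch. Let $V$ describe the final root pointer and all records newer than the epoch. Then
$$H(V)\le c(2u\beta^{j-1}+1)w\le m/4.$$

Let $Q$ be the set of keys for which `find` answers "absent" without visiting a record created in epoch $j$. This set is determined by $(Y,V)$. By correctness, it contains no key of $X$. Using $\log(1-z)\le-z$,
$$mw-\frac m4\le H(X\mid Y,V)\le m\,\mathbb E\log(2^w-|Q|)\le mw-m\,\frac{\mathbb E|Q|}{2^w}.$$

So the query key lies in $Q$ with probability at most $1/4$. It is present in the set with probability at most $n/2^w\le1/4$. With probability at least $1/2$, the query therefore visits a record of epoch $j$. Different epochs create different records, so the expected number of visits is at least $\frac12\lfloor\log_\beta\tau\rfloor$. Fixing the keys and the query completes the proof. ∎

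For $u\ge w^{\Omega(1)}$, this matches Theorem 6.1. In particular, let $w=\Theta(\log n)$ and allow $\Theta(\log n)$ words per update. The optimal search cost is then $\Theta(\log n/\log\log n)$ visits, with or without amortization.

## 8 Applications

**Snapshots.** By Theorem 6.1 with constant $u$, any tree of $v$ updates starting from the empty map can be kept in $O(v)$ words. Every version can still be updated, and can be searched with $O(\log n)$ expected work.

**Set operations.** For inputs of sizes $m\le n$, the bound in [7] on work, and hence on allocation, is $O(m\log(n/m)+\min(mB,n))$. The allocation can be made independent of $n$.

**Corollary 8.1.** *The union, intersection or difference of sets of sizes $1\le m\le n$ can be computed sequentially with $O(m)$ worst-case allocation and $O(m\log^2n)$ expected work. Alternatively, it can be computed with $O(m)$ expected allocation and $O(m\log n)$ expected work.*

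*Proof.* Enumerate the smaller set using `next`. For a union, insert its keys into the larger set. For an intersection, delete from it the keys missing from the larger set. For $S\setminus T$, find the at most $m$ common keys by lookups and delete them from $S$. Each case uses $O(m)$ operations, so Theorems 6.1 and 6.5 apply. ∎

**Compressed sets.** For $E\subseteq[0,2^w)$, define the *weight* of a key as the length of the Elias $\gamma$ code of its distance from its predecessor. The first key is measured from $-1$. The total weight $\gamma(E)$ is the size in bits of the difference encoding of $E$. We combine lag trees with word-sized chunks, as used by Blandford and Blelloch [2].

**Corollary 8.2.** *A set $E$ of $n$ integers has a randomized purely-functional representation of $O(1+\gamma(E)/w)$ words in which an update allocates $O(1)$ words in the worst case. A search makes $O(\log n)$ visits and takes $O(w)$ work, in expectation.*

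*Proof.* Every key has weight at most $3w$. Divide $E$ into consecutive chunks of weight between $3w$ and $9w$, allowing a lighter chunk if it is the only one. Each chunk fits in a record of $O(1)$ words. Keep the $O(1+\gamma(E)/w)$ chunks in a lag tree with constant $u$, keyed by their first elements. This gives the size bound. A search finds and decodes $O(1)$ chunks.

An update affects only the weights of its key and that key's successor. Take the at most two consecutive chunks involved, and one more adjacent chunk if there is one. Their new total weight is $O(w)$. It is at least $3w$ unless they make up the whole set.

Cut these keys greedily, closing a chunk once its weight reaches $3w$. Attach any remainder to the last closed chunk, if there is one. This restores the weight bounds with $O(1)$ map updates. ∎

## 9 Conclusion

Purely-functional ordered maps do not need to pay for path copying on every update. With $O(u)$ words allocated per update in the worst case, the optimal expected search cost is $\Theta(\log_u n)$ visits, and lag trees achieve it down to constant $u$.

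Several questions remain open. We do not know whether constant worst-case allocation can be combined with $O(\log n)$ update work, or whether an efficient deterministic structure can match our bounds. For amortized allocation with $u=w^{o(1)}$, Theorems 6.1 and 7.2 leave a gap. Supporting rank queries and parallel batch updates would bring lag trees closer to the PaC-tree interface. We have not implemented lag trees and make no claim about their practical constants.
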